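# Stable Marriage under Constant Mallows Noise: Θ(n log n) Stable Matchings in Expectation from Every Balanced Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We take an arbitrary Stable Marriage instance with $n$ men, $n$ women and complete strict preferences, and perturb all lists independently by the normalized Mallows model at a fixed noise level $\varepsilon>0$. We prove that the perturbed instance has $(1+o(1))\,\kappa\, n\ln n/e$ stable matchings in expectation, and that each pair $\{m,w\}$ is stable with probability $(1+o(1))P_{mw}\ln n$. Here $P$ is a doubly stochastic matrix computed from the original ranks, and $\kappa\ge1$ is an explicit function of its singular values that is bounded in terms of $\varepsilon$. This extends Pittel's formula for uniformly random preferences to noisy versions of every such instance. It follows that all stable matchings can be listed in expected time $O(n^2\log n)$. We also show that the worst-case value of $\kappa$ is doubly exponential in $1/\varepsilon$, and that the noise needed to rule out exponentially many stable matchings is of order $1/\log n$.

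| Noise level $\varepsilon$ | Instances | Result after perturbation |
|---|---|---|
| any | all | at most $\exp(\exp(O(1/\varepsilon)))\,n\ln n$ stable matchings in expectation (Th. 4) |
| fixed | all | $(1+o(1))\,\kappa\,n\ln n/e$ stable matchings in expectation (Th. 9) |
| fixed | all | $\{m,w\}$ is stable with probability $(1+o(1))P_{mw}\ln n$ (Th. 10) |
| fixed, small | some | $\kappa\ge\exp(\exp(\Omega(1/\varepsilon)))$ (Pr. 11) |
| $\ge 100/\ln n$ | all, $n$ large | at most $e^{\sqrt n}$ stable matchings in expectation (Th. 4) |
| $\le 1/(6\ln n)$ | some, $n$ even | at least $2^{n/40}$ stable matchings with high probability (Pr. 11) |

*Table 1: Summary of the results. All instances have $n$ agents per side and complete strict lists, and both sides are perturbed.*

## 1 Introduction

The preferences reported in a matching market are rarely exact, so it is natural to ask which features of an instance survive when they change. Boehmer and Boehmer [4] proposed an average-case way to ask this. One applies random swaps to a given instance and measures how likely a matching or a pair is to be stable afterwards. They proved hardness results for these measures and estimated them by sampling from the Mallows model on 544 synthetic instances. They also examined matchings and pairs that become stable only through the noise.

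Their work leaves open what the set of stable matchings of a perturbed instance looks like in general. The most basic quantity is its expected size, which is the sum of the stability probabilities of all matchings. Without noise, the size can be exponential [14]. With maximal noise the preferences are uniform, and Pittel [22] showed that the expected size is asymptotic to $n\ln n/e$.

The range in between is the subject of smoothed analysis [25], and it matters for algorithms. Counting stable matchings is #P-complete [14], and finding a sex-equal or a balanced one is NP-hard [16, 9]. These problems are easy when there are few stable matchings.

**Our Contributions.** We determine the expected number of stable matchings, and the stability probability of every pair, asymptotically at every constant noise level. The underlying instance is arbitrary, apart from having equally large sides and complete strict lists.

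In Section 3, we prove an upper bound that holds for all $n$ and all noise levels. At constant noise it is $O(n\log n)$, so the hard problems above have smoothed running time $O(n^2\log n)$. The proof is short. Conditioned on a matching being stable, its exposed rotations are the cycles of a random mapping. The matrix-tree theorem then compares the number of stable matchings with the number of stable pairs.

In Section 4, we sharpen this comparison to exact formulas. They depend on the original instance only through the rank sums $\operatorname{rk}_m(w)+\operatorname{rk}_w(m)$. They also show that, at constant noise, no instance has asymptotically fewer stable matchings in expectation than a uniformly random one.

In Section 5, we show that the doubly exponential dependence on the noise level is necessary. We also show that both sides of the market must be perturbed.

Proofs that are not given in the main body appear in full in the appendix.

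**Related Work.** Worst-case robustness of stable matchings is studied in [7, 20], and stability under uncertain preferences in [3]. The maximum number of stable matchings is simply exponential [15]; see [17] for a recent bound.

For uniform preferences, Knuth [18] gave an integral formula for the probability that a matching is stable, and Pittel [22] evaluated it asymptotically. Our formula (2) is its analog for the Mallows model. Knuth, Motwani and Pittel [19] counted stable partners as records in a sequence of proposals; see also [23]. Gimbert, Mathieu and Mauras [10] extended their upper bound to popularity preferences. Our Lemma 3 adapts this argument. Bounds on stable partners alone do not give a polynomial bound on stable matchings, since two partners per agent already allow $2^{n/2}$ matchings.

Closest to our work, Ashlagi, Braverman and Zhao [1] study logit markets with bounded scores. They introduced the doubly stochastic *mutual matrix*, of which our $P$ is the Mallows version, and interpreted its entries as matching probabilities. Their estimates for the number of stable matchings are of the form $e^{o(n)}$. Our upper bound also applies to their model and gives $O(n\log n)$.

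Hoffman, Levy and Mossel [13] proved that Mallows preferences around a common list have exponentially many stable matchings when the unnormalized parameter is fixed. This corresponds to noise level $\Theta(1/n)$. A determinant similar to our $\kappa$ occurs in McCullagh's approximation of the permanent [21], which we do not use.

## 2 Preliminaries

An instance $\mathcal I$ consists of a set $U$ of $n\ge2$ men, a set $W$ of $n$ women, and a strict and complete preference list for each agent. The position of $b$ in the list of $a$ is $\operatorname{rk}_a(b)$. A perfect matching $M$ is *stable* if no man and woman prefer each other to their partners. A pair is *stable* if it belongs to some stable matching.

The Mallows model with parameter $\phi\in(0,1]$ replaces a list by one at swap distance $d$ with probability proportional to $\phi^d$. Equivalently, it builds the new list from the top, each time drawing the $i$-th remaining candidate with probability proportional to $\phi^i$. Applying it independently to all $2n$ lists gives the random instance $\mathcal I_\phi$, whose ranks we denote by $\operatorname{rk}'$. We write $N$ for its number of stable matchings, $S$ for its number of stable pairs, and $p_{mw}$ for the probability that $\{m,w\}$ is stable in it.

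The *noise level* $\varepsilon$ is the normalized parameter norm-$\phi$ of [5]. It is the expected swap distance of one list divided by $n(n-1)/4$. Our proofs use
$$\Gamma:=\phi^{-n},$$
which bounds the ratio between the chances of any two remaining candidates to be drawn next. We show in Appendix A that
$$\frac{1-1/\Gamma}{\ln\Gamma}-\frac2{n-1}\ \le\ \varepsilon\ \le\ \frac{8}{\ln\Gamma}.\tag{1}$$
So a fixed noise level means that $\Gamma$ is bounded.

Whenever we say that $\Gamma$ is *bounded*, all $O(\cdot)$ and $o(\cdot)$ terms depend only on the bound. They are uniform in the instance, in $\phi$, and in the agents. We write $u\asymp v$ if $u=O(v)$ and $v=O(u)$. The proofs assume $\phi<1$, and the case $\phi=1$ follows by continuity.

**Lemma 1.** *Fix an agent $a$, a set $B$ of $k$ candidates, and distinct $b,b'\in B$. Let $z_b=\phi^{\operatorname{rk}_a(b)}$ and $z_B=\sum_{c\in B}z_c$. The perturbed list of $a$ satisfies the following.*

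1. *The probability that $b$ is first in $B$ is within a factor $\Gamma$ of $1/k$. The probability that $b$ is first and $b'$ is second in $B$ is within a factor $\Gamma^2$ of $1/(k(k-1))$.*
2. *For bounded $\Gamma$, these probabilities are $(1+O(1/k))\,z_b/z_B$ and $(1+O(1/k))\,z_bz_{b'}/z_B^2$.*
3. *The first $R$ positions contain $b$ with probability at most $2\Gamma R/n$. They avoid $B$ with probability at most $e^{-kR/(\Gamma n)}$.*

The next lemma says that the set of candidates whom an agent prefers to a fixed partner is a mixture of product distributions. Let $\psi(t)=t/(1+t)$. For $j\in[n]$, define a probability density on $(0,\infty)$ by
$$\nu_j(t)=\frac{1-\phi}{\ln(1/\phi)}\cdot\frac{\phi^{j-1}}{(1+\phi^{j-1}t)(1+\phi^jt)}.$$

**Lemma 2.** *Draw a* threshold *$t$ from $\nu_j$. Then select each $i\in[n]\setminus\{j\}$ independently with probability $\psi(t\phi^{\,i-\mathbf 1[i<j]})$. The selected set is distributed as the set of candidates preceding $j$ in a Mallows perturbation of the list $1,\dots,n$.*

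Each of these selection probabilities lies between $\psi(t)/\Gamma$ and $\psi(t)$.

**Lemma 3.**

1. *Every agent has at most $\Gamma(1+\ln n)$ stable partners in $\mathcal I_\phi$ in expectation.*
2. *For bounded $\Gamma$, we have $\mathbb E[S]=(1+o(1))\,n\ln n$.*
3. *For bounded $\Gamma$ and fixed $A\ge1$, every agent $a$ has in expectation $O(\ln\ln n)$ stable partners $b$ with $\operatorname{rk}'_a(b)>n/\ln^An$.*

## 3 Bounding the Number of Stable Matchings

This section proves the following bound, which has no restriction on $n$ or on the noise.

**Theorem 4.** *For every instance and every $\phi$,*
$$\mathbb E[N]\ \le\ (6\Gamma^5)^{3\Gamma^5}\,\mathbb E[S]\ \le\ (6\Gamma^5)^{3\Gamma^5}\,\Gamma\, n(1+\ln n).$$

By (1), this is at most $\exp(\exp(O(1/\varepsilon)))\,n\ln n$. For $\varepsilon\ge100/\ln n$ we have $\Gamma^5\le n^{0.4}$, so the bound is at most $e^{\sqrt n}$ for large $n$.

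**Rotations.** For a stable matching $M$ and a woman $w$, let $f_M(w)$ be the first woman after $w$ in the list of $M(w)$ who prefers $M(w)$ to her own partner. If there is none, let $f_M(w)=\bot$. The cycles of $f_M$ are the rotations exposed in $M$. Moving each man $M(w)$ on a cycle to $f_M(w)$ gives a stable matching that is better for the women on the cycle [12, 14].

**Observation 5.** *Exactly one stable matching $M$ has an acyclic $f_M$. For every stable pair $\{m,w\}$, exactly one stable matching $M\ni\{m,w\}$ has the property that no cycle of $f_M$ avoids $w$.*

*Proof.* The stable matchings containing $\{m,w\}$ form a sublattice [12]. Let $M^*$ be its women-optimal element. A cycle of $f_{M^*}$ avoiding $w$ would improve on $M^*$ within the sublattice, so there is none.

Let $M\ne M^*$ be another element, and let $V\not\ni w$ be the set of women whose partners differ in $M$ and $M^*$. For $v\in V$, the man $u=M(v)$ prefers $v$ to $M^*(u)$, and $M^*(u)$ prefers $u$ to her partner in $M$. Hence $f_M(v)$ exists and comes no later than $M^*(u)$ in his list. If $f_M(v)\notin V$, then $u$ and $f_M(v)$ block $M^*$. So $f_M$ maps $V$ into $V$ and has a cycle there.

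The same argument, applied to the whole lattice, proves the first claim. ∎

**Conditioning on Stability.** Fix a perfect matching $M$. Lemma 2 with $j=\operatorname{rk}_a(M(a))$ attaches a threshold to the perturbed list of each agent $a$. We call it $x_m$ for a man and $y_w$ for a woman. Given the thresholds, the events "$m$ prefers $w$ to $M(m)$" and "$w$ prefers $m$ to $M(w)$", for $\{m,w\}\notin M$, are all independent. We denote their probabilities by $g_{mw}$ and $h_{mw}$. We also set
$$X=\sum_m\psi(x_m),\qquad Y=\sum_w\psi(y_w).$$

Define a finite measure on matchings, thresholds and lists by
$$\mu(\mathcal E)=\sum_M\Pr[M\text{ is stable in }\mathcal I_\phi\text{ and }\mathcal E\text{ holds}].$$
Its total mass is $\mathbb E[N]$. Under $\mu$, the triple $(M,x,y)$ has density
$$\prod_{\{m,w\}\in M}\nu_{\operatorname{rk}_m(w)}(x_m)\,\nu_{\operatorname{rk}_w(m)}(y_w)\prod_{\{m,w\}\notin M}(1-g_{mw}h_{mw}).\tag{2}$$

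Now condition on $M$ and $y$ only. Let $A_m$ be the set of women who prefer $m$ to their partners. Before stability is imposed, the sets $A_m$ and the men's lists are all independent, and $A_m$ contains each $w\neq M(m)$ independently with probability $h_{mw}$. Stability says that each man $m$ ranks $M(m)$ first in $A_m\cup\{M(m)\}$. This is a separate condition for each man. Therefore the pairs ($A_m$, list of $m$) remain independent under $\mu(\,\cdot\mid M,y)$, and so do the values $f_M(w)$.

Let $Q_{ww'}=\mu(f_M(w)=w'\mid M,y)$. This matrix is substochastic and has zero diagonal. With $m=M(w)$, the entry $Q_{ww'}$ is proportional, as $w'\ne w$ varies, to the probability that $w'\in A_m$ and that $w,w'$ are first and second in $A_m\cup\{w\}$.

By Lemma 1, this probability is within a factor $\Gamma^2$ of $h_{mw'}\,\mathbb E\big[\frac1{(k+1)(k+2)}\big]$, where $k=|A_m\setminus\{w'\}|$. Replacing $k$ by $|A_m|$ decreases the expectation by a factor of at most $3$. Since $\psi(y_{w'})/\Gamma\le h_{mw'}\le\psi(y_{w'})$, we obtain for $w'\ne w$
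$$Q_{ww'}=\beta_w\,a_{w'}L_{ww'},\qquad a_{w'}=\psi(y_{w'})/Y,\qquad 1\le L_{ww'}\le C:=3\Gamma^5,\tag{3}$$
with some $\beta_w>0$.

Let $F_w=F_w(M,y)$ be the conditional probability that no cycle of $f_M$ avoids $w$. Let $F_\emptyset$ be the conditional probability that $f_M$ has no cycle. Observation 5 gives
$$\int F_\emptyset\,d\mu=1,\qquad p_{mw}=\int_{M\ni\{m,w\}}F_w\,d\mu,\qquad \mathbb E[S]=\int\sum_wF_w\,d\mu.\tag{4}$$

**Random Mappings.** It remains to estimate $F_w$.

**Lemma 6.** *Let $Q$ be a substochastic $n\times n$ matrix with zero diagonal and of the form (3), where $a$ is a positive probability vector. Then $F_w\ge(2C)^{-C}a_w$ for every $w$, and $\sum_wF_w\le nF_\emptyset+e^{2C+2}$.*

*Proof.* We use three standard facts.

- By the matrix-tree theorem, $F_\emptyset=\det(I-Q)$, and $F_w$ is the principal minor of $I-Q$ without row and column $w$. Loops count as cycles.
- Suppose $Q$ is stochastic and irreducible, with stationary distribution $\pi$ and eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n$. Then $F_w=\pi_w\prod_{j\ge2}(1-\lambda_j)$.
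- Suppose $Q$ is substochastic and $Q_{ij}\le b_j$ for a positive vector $b$. Schur's inequality, applied to $Q$ conjugated by $\operatorname{diag}(\sqrt b)$, gives
$$\sum_j|\lambda_j|^2\le\sum_{i,j}Q_{ij}^2\,b_i/b_j\le\sum_ib_i.\tag{5}$$

For the lower bound, put $L_{ii}=1$ and $\hat Q_{ij}=a_jL_{ij}/\sum_ka_kL_{ik}$. The random mappings $f$ and $\hat f$ of $Q$ and $\hat Q$ can be coupled so that $f(i)\in\{\hat f(i),\bot\}$ whenever $\hat f(i)\ne i$. If no cycle of $\hat f$ avoids $w$, then no cycle of $f$ does. So it suffices to treat $\hat Q$.

We have $a_j/C\le\hat Q_{ij}\le Ca_j$. Hence $\pi_w\ge a_w/C$, and $|\lambda_j|\le1-1/C$ for $j\ge2$. By (5), $\sum_{j\ge2}|\lambda_j|^2\le C-1$. Also $\sum_{j\ge2}\lambda_j=\operatorname{tr}\hat Q-1\le0$. Therefore
$$\ln\prod_{j\ge2}(1-\lambda_j)=-\sum_{k\ge1}\frac1k\sum_{j\ge2}\lambda_j^k\ \ge\ -(C-1)\sum_{k\ge2}\frac{(1-1/C)^{k-2}}k\ \ge\ -(C-1)\Big(\frac12+\ln C\Big).$$
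This gives $F_w\ge(2C)^{-C}a_w$.

For the upper bound, let $d(z)=\det(I-zQ)$. Summing the principal minors gives $\sum_wF_w=n\,d(1)-d'(1)$. Let $a_1$ be the largest entry of $a$. We can apply (5) with $b_1=1$ and $b_j=Ca_j/(1-a_1)$ for $j\ne1$, so $\sum_j|\lambda_j|^2\le C+1$.

Since $\operatorname{tr}Q=0$ and $|1-u|^2\le\exp(|u|^2-2\operatorname{Re}u)$, we get $|d(z)|\le\exp(|z|^2(C+1)/2)$. Cauchy's estimate on the circle $|z-1|=1$ yields $|d'(1)|\le e^{2C+2}$. ∎

*Proof of Theorem 4.* By (3) and Lemma 6, $\sum_wF_w\ge(2C)^{-C}$ everywhere. By (4), $\mathbb E[S]\ge(2C)^{-C}\,\mathbb E[N]$. Now apply Lemma 3(1). ∎

**Consequences.** Gusfield [11] lists all stable matchings in time $O(n^2+nN)$.

**Corollary 7.** *For fixed $\varepsilon>0$ and every instance, the stable matchings of $\mathcal I_\phi$ can be listed in expected time $O(n^2\log n)$. The same time suffices to count them, to sample one uniformly, and to find a sex-equal or a balanced one.*

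The counting problems of [4] consider instances at an exact swap distance. The polynomial bound carries over. Let $\Delta=n^2(n-1)$ be the largest possible distance between two instances.

**Corollary 8.** *Fix $\alpha>0$. For every instance and every $k$ with $\alpha\Delta\le k<\Delta/2$, the instances at swap distance exactly $k$ have $O(n^4\log n)$ stable matchings on average.*

Theorem 4 also holds for logit markets in which the scores of each agent differ by a factor of at most $\Gamma$. Such a list sorts independent exponential clocks with rates in $[1/\Gamma,1]$, so Lemma 1(1) holds. The clock of the partner serves as the threshold, with $\psi(t)=1-e^{-t}$. The proof of Theorem 4 uses no other property of the noise.

## 4 Exact Asymptotics for Matchings and Pairs

Let $K_{mw}=\phi^{\operatorname{rk}_m(w)+\operatorname{rk}_w(m)}$. By Sinkhorn's theorem [24], there is a unique doubly stochastic matrix $P$ that arises from $K$ by multiplying rows and columns by positive numbers. Let $1=\sigma_1\ge\sigma_2\ge\dots\ge\sigma_n$ be its singular values, and define
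$$\kappa=\prod_{i=2}^n\frac{e^{-\sigma_i^2}}{1-\sigma_i^2}.$$

The entries of $K$ differ by a factor of at most $\Gamma^2$, and hence so do the row multipliers. Thus $\Gamma^{-4}\le nP_{mw}\le\Gamma^4$. It follows that $\sigma_2\le1-\Gamma^{-4}$ and $\sum_i\sigma_i^2\le\Gamma^4$. So $1\le\kappa=O(1)$ when $\Gamma$ is bounded.

**Theorem 9.** *For bounded $\Gamma$, and in particular for fixed $\varepsilon>0$, uniformly over all instances,*
$$\mathbb E[N]=(1+o(1))\,\frac{\kappa}{e}\,n\ln n .$$

**Theorem 10.** *For bounded $\Gamma$, uniformly over all instances and all pairs,*
$$p_{mw}=(1+o(1))\,P_{mw}\ln n .$$

For $\phi=1$ we have $\kappa=1$, and Theorem 9 is Pittel's formula. We also have $\kappa=1$ and $P_{mw}=1/n$ whenever the rank sum is a function of $m$ plus a function of $w$. This covers the Identity and Mutual Disagreement instances considered in [4]. At constant noise, both theorems therefore give the same values for these two instances as for uniform preferences.

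*Proof Sketch.* Lemma 3 evaluates the left side of the last identity in (4). So we need the typical value of $\sum_wF_w$ under $\mu$.

All but $O(n\ln\ln n)$ of the mass of $\mu$ lies where all thresholds are small. There, given the thresholds of one side, those of the other side are independent and almost exponential. The two conditional laws are consistent only if their rates nearly scale $K$ to $P$. Given the thresholds, any bounded number of pairs then belong to $M$ almost independently, with probabilities $P_{mw}$.

One step of $f_M$ thus behaves like a step from a woman to a man along $P^{\mathsf T}$, followed by a step to a woman along $P$. We get $\operatorname{tr}Q^k\approx\sum_i\sigma_i^{2k}$ for $k\ge2$, whereas $\operatorname{tr}Q=0$. The matrix-tree theorem turns this into $\sum_wF_w\approx e/\kappa$. The full proofs are in Appendix C. ∎

## 5 How Much Noise Is Needed

For $n=rd$, index each side by $\mathbb Z_r\times\mathbb Z_d$. The first coordinate is the agent's *block*. For $m=(i,\alpha)$ and $w=(j,\beta)$, set
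$$\operatorname{rk}_m(w)=d\,((j-i)\bmod r)+((\beta-\alpha)\bmod d)+1,$$
$$\operatorname{rk}_w(m)=d\,((i-j)\bmod r)+d-((\beta-\alpha)\bmod d).$$
Call this instance $\mathcal B_{r,d}$. It is the Robust instance of [4] with each couple replaced by a block. Its rank sums are $d+1$ within a block and $n+d+1$ across blocks.

**Proposition 11.**

1. *Fix $\varepsilon\le1/4$ and let $r=\lfloor e^{1/(2\varepsilon)}\rfloor$. For all large $d$, the instance $\mathcal B_{r,d}$ has $\kappa\ge e^{(r-1)/162}$.*
2. *If $n$ is even and $0<\varepsilon\le1/(6\ln n)$, then the perturbation of $\mathcal B_{n/2,2}$ has at least $2^{n/40}$ stable matchings with probability $1-o(1)$.*
3. *If only the men's lists are perturbed, then the conclusion of (2) holds at every noise level.*

*Proof.* (1) The function $(1-1/\Gamma)/\ln\Gamma$ is decreasing, so (1) in Section 2 gives $\Gamma\ge r\ge2$ for large $n$. Up to a constant factor, $K$ equals $1$ within blocks and $1/\Gamma$ across blocks. So $P$ has the singular value $\sigma=(\Gamma-1)/(\Gamma+r-1)\ge1/3$ with multiplicity $r-1$. Each copy contributes a factor of at least $e^{\sigma^4/2}\ge e^{1/162}$ to $\kappa$.

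(2) Similarly, $\Gamma\ge n^5$ for large $n$. We have $\nu_j(t)\le\phi^{j-1}/(1+\phi^jt)^2$ and $\psi(t)\le\sqrt t/2$. By Lemma 2, a candidate of rank $i>2$ overtakes the candidate of rank $j\le2$ with probability at most $\frac\pi4\phi^{(i-j)/2-1}\le\phi^{(i-4)/2}$.

A pair across blocks has rank sum $n+3$. The probability that both of its members prefer each other to someone from their own block is thus at most $4\phi^{(n-5)/2}=O(n^{-5/2})$. With probability $1-o(1)$ there is no such pair. Then every union of stable matchings of the blocks is stable.

A block has two stable matchings if its four agents keep the relative order of their first two choices. This happens independently for each block with probability at least $1/16$. There are $n/2$ blocks, so the claim follows from the law of large numbers.

(3) Match every woman to her first choice. Independently for each block, with probability at least $1/4$, both men prefer the other woman of the block. Exchanging partners in any set of such blocks gives a stable matching. ∎

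## 6 Conclusion

At any constant level of Mallows noise, every balanced instance with complete strict lists has $\Theta(n\log n)$ stable matchings in expectation. A single doubly stochastic matrix determines both the leading constant and the stability probabilities of all pairs.

Our exact formulas are asymptotic and require bounded $\Gamma$. They make no prediction for the very small noise levels at which individual matchings lose stability in the experiments of [4]. It remains open whether $N$ is concentrated around its mean for every underlying instance. It is also open whether exponential multiplicity has a sharp threshold at $\varepsilon=c/\ln n$ for some constant $c$.

## A Additional Material for Section 2

In this appendix, $[i]_\phi=1+\phi+\dots+\phi^{i-1}$ and $[s]_\phi!=[1]_\phi\cdots[s]_\phi$.

*Proof of (1).* The swap distance of one list is a sum of independent variables $G_1,\dots,G_n$, where $\Pr[G_i=j]=\phi^j/[i]_\phi$ for $0\le j<i$. We have $\mathbb E[G_i]\le\phi/(1-\phi)\le n/\ln\Gamma$, which gives the upper bound.

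No value of $G_i$ has probability above $1/[i]_\phi$, so $\mathbb E[G_i]\ge([i]_\phi-1)/2$. By concavity, $[i]_\phi\ge\frac in[n]_\phi\ge i(1-1/\Gamma)/\ln\Gamma$. Summing over $i$ gives the lower bound. ∎

*Proof of Lemma 1.* Parts (1) and (3) are immediate from drawing the list from the top.

For (2), condition on the $T$ candidates drawn before the first member of $B$. Their removal lowers the position of each member of $B$ by at most $T$. So $b$ comes next with probability $(1+O(T/n))z_b/z_B$. Each draw hits $B$ with probability at least $k/(\Gamma n)$, so $\mathbb E[T]=O(n/k)$. This proves the first formula.

After $b$ is drawn, the expected further wait for a member of $B$ is again $O(n/k)$. Repeating the argument, and using $z_B-z_b=(1+O(1/k))z_B$, proves the second formula. ∎

*Proof of Lemma 2.* Fix $V\subseteq[n]\setminus\{j\}$ with $|V|=s$, and let $e(V)=\sum_{i\in V}(i-\mathbf 1[i<j])$. Consider the list consisting of $V$ in order, then $j$, then the rest in order. It has $e(V)-\binom{s+1}2+j-1$ inversions. So the Mallows probability that exactly $V$ precedes $j$ is proportional to
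$$\phi^{e(V)}\cdot\phi^{-\binom{s+1}2}\,[s]_\phi!\,[n-1-s]_\phi!.$$

The probability of selecting $V$ is proportional to $\phi^{e(V)}I_s$, where
$$I_s=\int_0^\infty t^s\prod_{i=0}^n(1+\phi^it)^{-1}\,dt.$$
This is a case of Ramanujan's beta integral [2], and we only need its recurrence. For $s\le n-2$, the substitution $u=\phi t$ gives $I_s+I_{s+1}=\phi^{-s-1}(I_s+\phi^nI_{s+1})$. Hence
$$I_{s+1}/I_s=\phi^{-s-1}[s+1]_\phi/[n-1-s]_\phi.$$
So the two distributions are proportional, and therefore equal. ∎

*Proof of Lemma 3.* By symmetry, consider a woman $w$. In $\mathcal I_\phi$, run the men-proposing algorithm one proposal at a time, but let $w$ reject everybody. Stop when every man is held or has exhausted his list. Let $m_1,\dots,m_T$ be the men who propose to $w$, in order. This sequence is independent of her list. Call $m_k$ a *record* if she prefers him to $m_1,\dots,m_{k-1}$.

*Every stable partner of $w$ is a record.* Let $M$ be stable. Until $M(w)$ proposes to $w$, no man is rejected by his partner in $M$, because the first such rejection would exhibit a pair blocking $M$. So every earlier proposer prefers $w$ to his partner, and she ranks him below $M(w)$. Moreover, $M(w)$ does propose to her, since otherwise $n-1$ women would end up holding $n$ men.

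*A record who proposes after all other women have received a proposal is a stable partner.* At that moment the other women hold the other $n-1$ men. Match the record to $w$. Every man then prefers only women who rejected him, and these have better partners.

Condition on the sequence. By Lemma 1, $m_k$ is a record with probability at most $\Gamma/k$. This proves (1).

Now let $\Gamma$ be bounded, and put $Z_k=\sum_{i\le k}\phi^{\operatorname{rk}_w(m_i)}\asymp k$. For $k\ge2$, Lemma 1(2) shows that the record probability is $\ln(Z_k/Z_{k-1})+O(k^{-2})$. So the expected number of records with index in $(i,j]$ is $\ln(j/i)+O(1)$. This gives the upper bound in (2).

For (3), the indices up to $2\Gamma\ln^{A+1}n$ contribute $O(\ln\ln n)$ records. By Lemma 1(3), a later index gives a record of rank above $n/\ln^An$ with probability $O(n^{-2})$.

It remains to prove the lower bound in (2). Suppose a woman $w'\ne w$ has no proposal yet. A proposal that goes to $w$ or $w'$ then goes to $w'$ with conditional probability at least $1/(1+\Gamma)$. So with probability $1-o(1)$, all other women receive a proposal before $w$ has received $\ln^2n$.

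Next, consider the women-proposing algorithm. While $j$ men have no proposal, each proposal reaches one of them with probability at least $j/(\Gamma n)$. So the expected sum of the women's ranks of their best stable partners is $O(n\ln n)$. On average over $w$, this rank is therefore at most $\ln^2n$ with probability $1-o(1)$.

The best stable partner of $w$ is one of $m_1,\dots,m_T$. By Lemma 1(3), the probability that $T\le n/\ln^3n$ and some $m_k$ has rank at most $\ln^2n$ is $O(1/\ln n)$.

Hence, on average over $w$, with probability $1-o(1)$ we have $T>n/\ln^3n$ and the first $\ln^2n$ proposals to $w$ are not complete before all other women have a proposal. This event is independent of the list of $w$. On it, she has at least $\ln(n/\ln^5n)-O(1)$ stable partners in expectation. ∎

## B Additional Material for Section 3

*Proof of Corollary 8.* Let $c_j$ be the number of instances at distance $j$. The polynomial $\sum_jc_jz^j$ is a product of factors $1+z+\dots+z^{i-1}$, so the sequence $c_j$ is symmetric and log-concave.

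Take $\phi=c_k/c_{k+1}\le1$. Then $k$ is a most likely value of the distance of $\mathcal I_\phi$ from $\mathcal I$, and so it has probability at least $n^{-3}$. The distance is a sum of $2n^2$ independent variables in $[0,n]$. By Hoeffding's inequality, its mean is within $n^{5/2}$ of $k$ for large $n$. Hence $\varepsilon\ge2\alpha-o(1)$.

Conditioned on distance $k$, the instance $\mathcal I_\phi$ is uniform. The required average is thus at most $n^3\,\mathbb E[N]$, and Theorem 4 applies. ∎

## C Additional Material for Section 4

Throughout, $\Gamma$ is bounded, $\ell=\ln^2n$ and $\tau=\ln^5n$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. By Theorem 4, $\mu$ has total mass $O(n\ln n)$. So an event of negligible conditional probability has negligible mass. Every statement has a *mirror* version in which men and women change roles.

Under $\mu(\,\cdot\mid M,x,y)$, the pairs outside $M$ are independent. Woman $w$ prefers $m$ to her partner with probability
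$$\frac{h_{mw}(1-g_{mw})}{1-g_{mw}h_{mw}}\ \in\ [\,h_{mw}(1-g_{mw}),\ h_{mw}\,].\tag{6}$$

We put $\Lambda_m=\sum_{w\ne M(m)}\phi^{\operatorname{rk}_m(w)}h_{mw}$, and write $\Lambda'_w$ for its mirror.

### C.1 The Thresholds

**Lemma 12.** *Under $\mu(\,\cdot\mid M,y)$, the thresholds $x_m$ are independent.*

1. *If $Y\ge\tau$, then $\Lambda_m\asymp Y$. The variable $x_m\Lambda_m$ has density $(1+o(1))e^{-\xi}$ on $0\le\xi\le\ell$, and it exceeds $\ell$ with negligible probability.*
2. *On $\{Y<\tau\}$, up to negligible mass, we have $X\ge n/\tau^2$ and $\operatorname{rk}'_w(M(w))\le\tau^3$ for all $w$.*

*Proof.* By (2), the $x_m$ are independent. The density of $x_m$ is proportional to $\nu_j(x)G(x)$, where $j=\operatorname{rk}_m(M(m))$ and $G(x)=\prod_{w\ne M(m)}(1-g_{mw}h_{mw})$. Note that $G$ is decreasing, that $\nu_j(0)\asymp1$, and that $\nu_j(x)=(1+O(x))\nu_j(0)$ for $x\le1$.

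(1) The estimate $\Lambda_m\asymp Y$ follows from $h_{mw}\asymp\psi(y_w)$. For $x\le\ell/\Lambda_m$,
$$-\ln G(x)=(1+O(x+1/n))\,x\Lambda_m=x\Lambda_m+O(\ell^2/\tau).$$
So this interval has weight $\asymp1/\Lambda_m\ge1/n$. All larger $x$ together have weight at most $G(\ell/\Lambda_m)=O(e^{-\ell})$. Both claims follow.

(2) On $[0,1/(2\tau)]$ we have $1\ge G(x)\ge1-xY\ge1/2$. So $x_m\ge1/(4\tau)$ with probability at least $1/3-o(1)$. Hoeffding's inequality gives $X\ge n/\tau^2$.

The mirror of (1) now gives $y_w=O(\ell\tau^2/n)$ for all $w$. The rank bound follows from (6) and a Chernoff bound. ∎

**Lemma 13.** *For fixed $A\ge1$ and every woman $w$,*
$$\int_{Y\ge n/\ln^An}\frac{\psi(y_w)}Y\,d\mu=O(\ln\ln n).$$
*Consequently, $\mu(X<\tau\text{ or }Y<\tau)=O(n\ln\ln n)$.*

*Proof.* Where $\psi(y_w)<1/\ln^{A+1}n$, the integrand is below $1/(n\ln n)$. This part contributes $O(1)$.

Let $\mathcal E$ be the rest of the domain. It depends only on $y$. By Lemma 6, its contribution is
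$$O\Big(\int_{\mathcal E}F_w\,d\mu\Big)=O\big(\mu(\mathcal E,\text{ no cycle of }f_M\text{ avoids }w)\big).$$
On $\mathcal E$, up to negligible mass, all $x_m\le1$ by Lemma 12(1). Then $g_{mw}\le1/2$, and (6) gives $\operatorname{rk}'_w(M(w))>n/\ln^{A+2}n$ up to negligible mass. By Observation 5, each stable partner of $w$ is counted by only one matching. So Lemma 3(3) proves the first claim.

Summing over $w$ gives $\mu(Y\ge n/\ln^An)=O(n\ln\ln n)$. The second claim follows from this bound, Lemma 12(2), and their mirrors. ∎

Let $\eta_w=y_w(K^{\mathsf T}x)_w$. For a sequence $\delta=\delta_n\to0$, let $\mathcal G$ be the set of threshold vectors $(x,y)$ that satisfy the following for all $m,m',w$.

- **(G1)** $X,Y\ge\tau$ and $x_m,y_w\le\delta$.
- **(G2)** $K_{mw}\big/\big((Ky)_m(K^{\mathsf T}x)_w\big)=(1\pm\delta)P_{mw}$.
- **(G3)** $\eta_w\le2\ell$ and $\sum_{v\in W}P_{mv}P_{m'v}\eta_v=(1\pm\delta)(PP^{\mathsf T})_{mm'}$.

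Membership in $\mathcal G$ does not depend on $M$.

**Lemma 14.** *If $\delta$ tends to $0$ slowly enough, then $\{X,Y\ge\tau\}\setminus\mathcal G$ has negligible mass. In particular, $\mu(\mathcal G^c)=O(n\ln\ln n)$.*

*Proof.* We discard negligible mass throughout. By Lemma 12(1) and its mirror, all thresholds are $O(\ell/\tau)$, which gives (G1). It follows that
$$\Lambda_m=(1+o(1))(Ky)_m,\qquad\Lambda'_w=(1+o(1))(K^{\mathsf T}x)_w.\tag{7}$$

Take weights $B_m\asymp1$ that are determined by $(M,y)$. Lemma 12(1) and Hoeffding's inequality give $\sum_mB_m\,x_m\Lambda_m=(1+o(1))\sum_mB_m$. The mirror of this statement, with weights $n^2P_{mv}P_{m'v}$, gives (G3).

The weights $B_m=K_{mw}Y/\Lambda_m$ give $(K^{\mathsf T}x)_w=(1+o(1))\sum_mK_{mw}/(Ky)_m$. So the matrix on the left of (G2) has column sums $1+o(1)$. By symmetry, the same holds for its row sums.

Write this matrix as $\alpha_m\beta_wP_{mw}$, and let $R(\cdot)$ denote the ratio of the largest to the smallest entry of a vector. The row sums give $R(\alpha)\le(1+o(1))R(P\beta)$. All entries of $P$ are at least $c/n$ with $c=\Gamma^{-4}$, so $R(P\beta)\le c+(1-c)R(\beta)$. The same two inequalities hold with $\alpha,\beta$ exchanged and $P$ transposed.

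Hence $R=\max(R(\alpha),R(\beta))$ satisfies $R\le(1+o(1))(c+(1-c)R)$, which forces $R=1+o(1)$. Thus $\alpha_m\beta_w=1+o(1)$, which is (G2). ∎

### C.2 The Matching

**Lemma 15.** *Let $\rho$ be the law of $M$ under $\mu(\,\cdot\mid x,y)$.*

1. *If all $x_m\le1$ or all $y_w\le1$, then $\rho(\{m,w\}\in M)=O(1/n)$ for every pair.*
2. *If $(x,y)\in\mathcal G$ and $k$ is fixed, then any $k$ disjoint pairs $\{m_i,w_i\}$ all belong to $M$ with probability $(1+o(1))\prod_iP_{m_iw_i}$.*

*Proof.* A *switch* replaces $\{m,w\},\{m',w'\}$ in a matching by $\{m,w'\},\{m',w\}$. It affects (2) in three ways.

- Four factors $\nu_j$ change their index.
- Two factors $1-gh$ appear and two disappear.
- In at most $4n$ other factors, $gh$ is multiplied by $1+O(1/n)$.

Under the hypothesis of (1), we have $1-gh\ge1/2$. Also $\nu_j(t)\asymp\nu_{j'}(t)$ for all $t$. So a switch changes $\rho$ by a bounded factor. Switching is a bijection between the matchings containing $\{m,w\}$ and those containing $\{m',w\}$. This proves (1). Applied repeatedly, it also shows that any fixed number of disjoint pairs belong to $M$ with probability at least $n^{-O(1)}$.

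On $\mathcal G$, all thresholds are $o(1)$. A switch then multiplies $\rho$ by
$$(1+o(1))\frac{K_{mw'}K_{m'w}}{K_{mw}K_{m'w'}}=(1+o(1))\frac{P_{mw'}P_{m'w}}{P_{mw}P_{m'w'}}.\tag{8}$$
Any two matchings are at most $n$ switches apart. Hence $\rho(M)=e^{o(n)}\prod_{\{m,w\}\in M}P_{mw}/\operatorname{per}P$.

We use two classical bounds on permanents. The van der Waerden inequality [8] gives $\operatorname{per}P\ge n!/n^n\ge e^{-n}$. Bregman's inequality [6] says that a $0/1$ matrix with $d$ ones in each row has permanent at most $(d!)^{n/d}$. A row-stochastic matrix with entries at most $1/d$ has rows that are convex combinations of vectors with $d$ entries equal to $1/d$. For $d=\Omega(n)$, its permanent is therefore at most $(d!)^{n/d}/d^n=e^{-n+o(n)}$.

Let $B$ be a matrix with bounded entries and let $|s|\le1$. Normalize the rows of $(P_{mw}e^{sB_{mw}})$ and apply the two bounds. This gives
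$$\mathbb E_\rho\exp\Big(s\sum_{\{m,w\}\in M}B_{mw}\Big)\le e^{o(n)}\prod_m\sum_wP_{mw}e^{sB_{mw}}.$$
By Chernoff's method, for every fixed $\gamma>0$,
$$\Big|\sum_{\{m,w\}\in M}B_{mw}-\sum_{m,w}P_{mw}B_{mw}\Big|\le\gamma n\tag{9}$$
except with probability $e^{-\Omega(n)}$. This remains true after conditioning on a fixed number of pairs.

We now prove (2) by induction on $k$. Let $H$ be a set of $k-1$ disjoint pairs, and let $w$ be a woman not covered by $H$. For each uncovered man $m$, let $q_m=\rho(H\cup\{\{m,w\}\}\subseteq M)$. By (8), for every uncovered $m'$,
$$\frac{q_{m'}}{P_{m'w}}=(1+o(1))\,\frac{q_m}{P_{mw}}\ \mathbb E_\rho\Big[\frac{P_{m,M(m')}}{P_{m',M(m')}}\ \Big|\ H\cup\{\{m,w\}\}\subseteq M\Big].$$

Sum this over $m'$. By (9) with $B_{m'w'}=P_{mw'}/P_{m'w'}$, the expectations sum to $(1+o(1))n$. So $q_m/P_{mw}$ does not depend on $m$, up to a factor $1+o(1)$. The $q_m$ sum to $\rho(H\subseteq M)$, and the corresponding $P_{mw}$ sum to $1-O(1/n)$. Hence $q_m=(1+o(1))P_{mw}\,\rho(H\subseteq M)$. ∎

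### C.3 The Random Mapping

Let $\bar Q$ be $Q$ with its rows rescaled to sum to $1$. Let $\pi$ be its stationary distribution, and let $\Pi=\prod_{j\ge2}(1-\lambda_j)$ be the product over its other eigenvalues.

**Lemma 16.** *Suppose that $Y\ge\tau$.*

1. *For $m=M(w)$ and $w'\ne w$, we have $\bar Q_{ww'}=(1+o(1))\,\phi^{\operatorname{rk}_m(w')}h_{mw'}/\Lambda_m$.*
2. *$F_w$ differs negligibly from $\pi_w\Pi$. Moreover, $\pi_w\asymp\psi(y_w)/Y$ and $\Pi\asymp1$.*
3. *For some constant $\theta<1$ and all $k\ge1$,*
$$\ln\Pi=-\sum_{i=1}^k\frac{\operatorname{tr}\bar Q^i-1}{i}+O(\theta^k),\qquad(\bar Q^k)_{ww}=(1+O(\theta^k))\,\pi_w.$$

*Proof.* Write $z_v=\phi^{\operatorname{rk}_m(v)}$. Before stability is imposed, a Chernoff bound shows that $\sum_{v\in A_m\setminus\{w'\}}z_v=(1+o(1))\Lambda_m$ except with negligible probability. This sum is independent of whether $w'\in A_m$.

By Lemma 1(2), $w$ is first in $A_m\cup\{w\}$ with probability $(1+o(1))z_w/\Lambda_m$. The probability that in addition $w'\in A_m$ is second equals $(1+o(1))h_{mw'}z_wz_{w'}/\Lambda_m^2$. The probability that $A_m=\emptyset$ is $e^{-\Omega(Y)}$, which is negligible. Dividing proves (1). It also shows that the row sums of $Q$ differ negligibly from $1$. So $F_w$ differs negligibly from its value $\pi_w\Pi$ for $\bar Q$.

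Let $a_w=\psi(y_w)/Y\le1/\tau$. By (1), $\bar Q_{vw}\asymp a_w$ for $v\ne w$. Hence $(\bar Q^2)_{vw}\asymp a_w$ for all $v,w$. It follows that $\pi_w\asymp a_w$, and that $|\lambda_j|\le\theta$ for $j\ge2$ and some constant $\theta<1$. It also follows that the rows of $\bar Q^{k-1}$ are within $O(\theta^k)$ of $\pi$ in total variation. Multiplying once more by $\bar Q$ gives the estimate for $(\bar Q^k)_{ww}$.

By (5), $\sum_j|\lambda_j|^2=O(1)$. Expanding $\ln\Pi$ as in Lemma 6 gives the remaining claims. ∎

**Lemma 17.** *For every pair $\{m,w\}$,*
$$\int_{\mathcal G,\ M\ni\{m,w\}}F_w\,d\mu=P_{mw}\Big(\frac e\kappa\cdot\frac{\mathbb E[N]}n+o(\ln n)\Big).$$

*Proof.* Fix $(x,y)\in\mathcal G$ and condition on $\{m,w\}\in M$. By Lemma 16(1), (7) and (G2),
$$\bar Q_{vv'}=(1+o(1))\,P_{M(v)v'}\,\eta_{v'}=O(\ell/n)\qquad(v\ne v').$$

Fix $k\ge2$, and expand $\operatorname{tr}\bar Q^k$ as a sum over cyclic tuples $(v_1,\dots,v_k)$. Tuples that contain $w$ or have a repeated entry contribute $O(\ell^k/n)$. For the other tuples, Lemma 15(2) gives the joint law of the partners $u_i=M(v_i)$. Up to $o(1)$, the expected trace is therefore
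$$\sum_{v_1,\dots,v_k}\ \sum_{u_1,\dots,u_k}\ \prod_{i=1}^kP_{u_iv_i}P_{u_iv_{i+1}}\eta_{v_{i+1}}=\operatorname{tr}\big(P\operatorname{diag}(\eta)P^{\mathsf T}\big)^k=\sum_i\sigma_i^{2k}+o(1).$$
The last step uses (G3). The same computation with two tuples shows that the second moment is the square of this value, up to $o(1)$. So $\operatorname{tr}\bar Q^k-\sum_i\sigma_i^{2k}\to0$ in probability.

Since $\operatorname{tr}\bar Q=0$, Lemma 16(3) shows that, up to an error tending to $0$ in probability,
$$\ln\Pi=1-\sum_{k\ge2}\sum_{i\ge2}\frac{\sigma_i^{2k}}k=1-\ln\kappa.$$

Apply the same two moment computations to the closed walks of length $k$ from $w$. They show that
$$n(\bar Q^k)_{ww}/\eta_w-n\big((PP^{\mathsf T})^{k-1}P\big)_{mw}\to0$$
in probability. All entries of $P$ are $\asymp1/n$, so the second term tends to $1$ uniformly as $k\to\infty$. By Lemma 16(3), $n\pi_w/\eta_w\to1$ in probability.

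By (G2), $Y(K^{\mathsf T}x)_w\asymp n$. So $n\pi_w\Pi/\eta_w$ is bounded, by Lemma 16(2). Its conditional expectation is thus $(1+o(1))e/\kappa$. Using Lemma 15(2) for the pair $\{m,w\}$, the integral in the statement equals
$$(1+o(1))\,P_{mw}\,\frac e{\kappa n}\int_{\mathcal G}\eta_w\,d\mu$$
up to a negligible error.

It remains to show that $\int_{\mathcal G}\eta_w\,d\mu=\mathbb E[N]+o(n\ln n)$. Let $\xi=y_w\Lambda'_w$ if $X\ge\tau$ and $y_w\Lambda'_w\le\ell$, and let $\xi=0$ otherwise. By the mirror of Lemma 12(1) and by Lemma 13,
$$\int\xi\,d\mu=\mathbb E[N]+o(n\ln n),\qquad\int\xi^2\,d\mu=O(n\ln n).$$
By the Cauchy–Schwarz inequality and Lemma 14, $\int_{\mathcal G^c}\xi\,d\mu=o(n\ln n)$. On $\mathcal G$, (7) gives $\eta_w=(1+o(1))\xi$ outside a set of negligible mass, and $\eta_w\le2\ell$ on that set. This completes the proof. ∎

### C.4 Theorems 9 and 10

*Proof of Theorem 9.* Summing Lemma 17 over all pairs gives
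$$\int_{\mathcal G}\sum_wF_w\,d\mu=\frac e\kappa\,\mathbb E[N]+o(n\ln n).$$
By Lemma 6, (4) and Lemma 14,
$$\int_{\mathcal G^c}\sum_wF_w\,d\mu\le n\int F_\emptyset\,d\mu+O(\mu(\mathcal G^c))=O(n\ln\ln n).$$
By (4) and Lemma 3(2), the two integrals sum to $(1+o(1))n\ln n$. Since $\kappa\asymp1$, the theorem follows. ∎

*Proof of Theorem 10.* By Lemma 17 and Theorem 9, the set $\mathcal G$ contributes $(1+o(1))P_{mw}\ln n$ to the integral for $p_{mw}$ in (4). Since $P_{mw}\asymp1/n$, it suffices to show that $\mathcal G^c$ contributes $O((\ln\ln n)/n)$. We omit negligible terms.

On $\{Y\ge\tau\}$, all men's thresholds are at most $1$ by Lemma 12(1). So Lemmas 15(1) and 16(2) give, for every function $0\le\Phi(x,y)\le1$,
$$\int_{Y\ge\tau,\ M\ni\{m,w\}}F_w\,\Phi\,d\mu=O\Big(\frac1n\int\frac{\psi(y_w)}Y\,\Phi\,d\mu\Big).\tag{10}$$

First consider $\mathcal G^c\cap\{Y\ge\tau\}$. On this set $X<\tau$ by Lemma 14, and so $Y\ge n/\tau^2$ by the mirror of Lemma 12(2). By (10) and Lemma 13, it contributes $O((\ln\ln n)/n)$.

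Next consider $\{Y<\tau\}$, and let $R=\tau^3$. By Lemma 12(2) and Observation 5, this set contributes at most
$$\Pr[\{m,w\}\text{ is stable and }\operatorname{rk}'_w(m)\le R].$$
We evaluate this probability through the mirror of Observation 5. It equals the $\mu$-mass of the event that $M\ni\{m,w\}$, that $\operatorname{rk}'_w(m)\le R$, and that no cycle of the mirror mapping avoids $m$. We split this event according to $X$.

If $X<\tau$, then also $\operatorname{rk}'_m(w)\le R$, by the mirror of Lemma 12(2). The lists of $m$ and $w$ are independent. By Lemma 1(3), this case contributes $O(R^2/n^2)$.

Now let $X\ge\tau$, and condition on $(M,x)$. The event on cycles has probability $F'_m$, the mirror of $F_w$. It involves only women other than $w$, so it is independent of her list. Let $A'_w$ be the set of men who prefer $w$ to their partners. Before stability is imposed, $\mathbb E|A'_w|\le X$. By Lemma 1(1) and Jensen's inequality, she then ranks $m$ first in $A'_w\cup\{m\}$ with probability at least $1/(\Gamma(X+1))$. With Lemma 1(3), we get
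$$\mu(\operatorname{rk}'_w(m)\le R\mid M,x)=O(\min(1,RX/n)).$$
By the mirror of (10), this case contributes
$$O\Big(\frac1n\int\frac{\psi(x_m)}X\min(1,RX/n)\,d\mu\Big).$$

The part of this integral with $X\ge n/(R\ln n)$ is $O(\ln\ln n)$, by the mirror of Lemma 13. On the remaining part, the minimum is at most $1/\ln n$. Moreover, $\int\psi(x_m)/X\,d\mu=O(\int F'_m\,d\mu)=O(\ln n)$ by Lemma 6, (4) and Lemma 3(1). So the remaining part is $O(1)$. Altogether, $\mathcal G^c$ contributes $O((\ln\ln n)/n)$, as required. ∎
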